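# Near-optimal Page Layout for Random Walks on Disk-resident Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized search, link prediction and recommendation run random walks on graphs, and when the graph is on disk their cost is measured in page-faults. The usual remedy is to store each node once, in a cluster of nearby nodes. This leaves two questions. First, could a cleverer representation, using overlapping clusters, coding or rewriting of the disk, do much better? Second, how should the clusters be found, given that clustering algorithms optimize conductance and not the faults of a buffer? We answer both, up to polylogarithmic factors, for every irreducible Markov chain on $n$ records stored $B$ to a page. (a) Some single-copy layout, with an LRU buffer of $O(k\log n)$ pages, comes within a factor $O(\log n\log 2B)$ of *every* online scheme with $k$ pages of memory. The competing scheme may use unlimited disk space and arbitrary encodings. (b) A layout with polylogarithmic guarantees of the same kind can be computed in nearly linear time from personalized pagerank values at random anchors (RWPACK). We also show that a factor $\Omega(\log n/\log\log n)$ is unavoidable in (a). Finally, we show that layouts of minimum conductance can be worse than the optimum by a factor $\Omega(B^{1/4})$.

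## 1 Introduction

Personalized pagerank, hitting times and simrank can all be estimated by running random walks. A disk representation on which walks are cheap therefore serves all of these measures at once. Sarkar and Moore [17] asked for such a representation. They proposed storing one cluster per page behind a least-recently-used (LRU) buffer, and they built the clusters by assigning nodes to random anchors according to personalized pagerank (RWDISK). Their evidence for the quality of these clusters was experimental, and they observed many page-faults on graphs without good clusters.

One problem is to decide whether those faults are forced by the graph or by the decision to partition it. A node could be copied onto many pages. Pages could hold coded combinations of records, or be rewritten as the walk moves. Our first contribution is a proof that none of this helps much, on any graph. Given a logarithmically larger buffer, a plain partition matches every online scheme up to a factor $O(\log n\log 2B)$. The bound holds for directed and weighted graphs, and it does not depend on the weights or the mixing time.

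Another problem is to find the partition. Conductance measures how often the walk changes page, which is the fault rate of a one-page buffer. A buffer of even two pages can absorb most of these changes. Our second contribution is RWPACK, a nearly linear time variant of RWDISK whose guarantee is stated directly in page-faults. To our knowledge it is the first algorithm, even in polynomial time, with a polylogarithmic guarantee for this objective on general graphs.

Finally, we show that the loss in the first result is necessary up to factors of $\log B$ and $\log\log n$, and that minimizing conductance can lose a power of $B$.

Section 2 fixes notation and reviews earlier work. Section 3.1 defines the benchmark, and section 3.2 bounds the faults caused by one cluster. Section 3.3 proves that a near-optimal partition exists, and sections 3.4 and 3.5 compute one. Section 4 contains the lower bounds. Proofs not given in the text are in the appendix.

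## 2 Background and Related Work

RANDOM WALKS AS WORKLOADS. Let $V$ be a set of $n\ge2$ records of equal size. Let $P$ be an irreducible transition matrix on $V$ with $m$ nonzero entries and stationary distribution $\pi$. The requests $X_1,X_2,\dots$ form a stationary walk with matrix $P$. Its time reversal has matrix $P^*(v,u)=\pi(u)P(u,v)/\pi(v)$.

In a graph of bounded degree, a record holds a node's attributes and the addresses of its neighbors. High degrees are treated in section 3.5. A stream of independent walks of geometric length, started from a fixed distribution of query nodes, is also a chain of this kind.

LAYOUTS AND PAGE-FAULTS. A *layout* $\sigma$ is an ordering of $V$, cut into consecutive pages of $B\le n$ records. We write $F(\sigma,C)$ for the long-run expected number of faults per request with an LRU buffer of $C$ pages. We use the following theorem of Sleator and Tarjan [18].

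> **(ST)** On any request sequence, LRU with $2C$ pages makes at most twice as many faults as any policy with $C$ pages, plus $O(C)$.

PERSONALIZED PAGERANK. For nonempty $U\subseteq V$, the *trace* on $U$ is the subsequence of requests that lie in $U$. It is a Markov chain with a matrix $P_U$ and stationary distribution $\pi(\cdot)/\pi(U)$. Let $PPV(u,x)$ be the probability that the trace started at $u$ ends at $x$, if it stops with probability $\alpha$ before each step. The parameters $U$ and $\alpha$ will be clear from context. For $g=PPV(\cdot,x)$ we have

$$g=\alpha e_x+(1-\alpha)P_Ug,\qquad \sum_{x\in U}PPV(u,x)=1,\qquad \sum_{u\in U}\pi(u)PPV(u,x)=\pi(x).\tag{1}$$

For algorithmic purposes, let $W\ge n$ be a known bound on all expected hitting and return times. Then $\pi(v)\ge1/W$ for every $v$. Undirected graphs with polynomially bounded weights have $W=\mathrm{poly}(n)$.

We need one result on linear systems [5, 1]. Suppose $Q$ is substochastic, has $m$ nonzero entries, and satisfies $\|(I-Q)^{-1}\|_\infty\le\kappa$. Then a system in $I-Q$ or its transpose can be solved to relative error $\zeta$, with high probability, in time $(m+n)\,\mathrm{polylog}(n\kappa/\zeta)$.

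GRAPH CLUSTERING. Partitioning methods such as METIS [12], spreading metrics [7] and local pagerank clustering [2] aim at few cut edges. Gavenčiak and Tětek [8] bound the I/O cost of random walks on graphs with small separators. Gil and Itai [9] give optimal layouts for root-to-leaf walks in trees. Replication was studied for worst-case paths by Nodine, Goodrich and Vitter [15], and for random walks by Andersen, Gleich and Mirrokni [3]. These results do not compare a partition of a general graph with the best possible representation of that graph.

DATA PLACEMENT. The closest earlier formulation is that of Tsangaris and Naughton [19], who model accesses by a Markov chain and approach the layout problem through graph partitioning. Markov paging [11] optimizes evictions for pages that are already given. For arbitrary request sequences, placement and packing are hard to approximate [16, 14]. The recent learned layouts of [20] come with bounds that, as their authors note, do not carry over to a shared LRU buffer.

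Our proofs borrow Doob's upcrossing argument, correlated rounding by exponential clocks [13, 4], and bitwise recovery of a heavy item [6]. Turning an overlapping cover into a partition has an analogue for metric balls in [10]. The use of random anchors, repeated on the nodes still unassigned, comes from [17].

## 3 Proposed Work

There are two obstacles. The competing scheme need not store records at all, so we first reduce it to a fractional schedule. That schedule may fetch a different set of records after every history, so we then convert it into fixed clusters. The conversion rests on one observation: the probability that a set is in memory, conditioned on the current node, is nearly a martingale for the reversed walk.

### 3.1 Effect of Coding and Replication

Give each record $v$ an independent uniform content $\xi_v\in\{0,1\}^\omega$, independent of the walk. An *online scheme with $k$ pages* works as follows.

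- It knows $P$, may toss coins, and remembers all past requests for free.
- Its memory holds $kB\omega$ further bits and is initially blank.
- On seeing $X_t$, it makes zero or more *reads*, deciding adaptively when to stop. Each read returns $B\omega$ bits, which may be any function of the contents, the coins and the requests so far.
- It then updates its memory, from which it must be able to recover $\xi_{X_t}$.

The model puts no limit on disk space and charges nothing for computation or writing.

A *schedule* of length $T$ consists of vectors $c_t\in[0,1]^V$ and numbers $r_t\ge0$, both determined by $X_1,\dots,X_t$. With $c_0=0$ and $d_t=(c_t-c_{t-1})^+$, they must satisfy

$$c_t(X_t)=1,\qquad \sum_vc_t(v)\le kB,\qquad d_t(v)\le r_t\ \text{ for all }v,\qquad \sum_vd_t(v)\le Br_t.\tag{2}$$

Think of $c_t(v)$ as the fraction of record $v$ in memory and of $r_t$ as the number of reads. Let $OPT(k)$ be the infimum of $\frac1T\mathbb E\sum_{t\le T}r_t$ over all $T$ and all schedules.

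**Lemma 3.1.** *Every online scheme with $k$ pages makes at least $OPT(k)$ reads per request in expectation.*

The benchmark also controls replicated layouts whose buffer is managed with knowledge of the future.

**Lemma 3.2.** *Fix $N$ pages of at most $B$ records each, overlapping arbitrarily. Suppose a policy that knows the whole walk serves it with a buffer of $k$ pages at long-run fault rate $\rho$. Then $OPT(4k)\le4\ln(2N)\,\rho$.*

### 3.2 Page-faults of a Single Cluster

For $g:V\to[0,\infty)$, define its *drift* by

$$D(g)=\min\Big\{\sum_v\pi(v)\,(g-Pg)^+(v),\ \ \sum_v\pi(v)\,(g-P^*g)^+(v)\Big\}.$$

**Lemma 3.3.** *Let a cluster be contained in $\{v:g(v)\ge h\}$, where $h>0$. Load the cluster whenever one of its records is requested while it is absent, and evict it whenever $g(X_t)\le h/2$. The long-run rate of loads is at most $2D(g)/h$.*

The lemma makes no reference to the edge boundary of the cluster. The walk may cross that boundary many times for each load.

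We always form a layout by listing disjoint clusters one after another, so a cluster of $s$ records meets at most $s/B+2$ pages. The policy in Lemma 3.3 is used only in the analysis, since (ST) transfers its cost to LRU.

### 3.3 A Near-optimal Clustered Representation

The next lemma removes the dependence of a schedule on its history.

**Lemma 3.4.** *Let $\rho>OPT(k)$. There is a family of sets $A\subseteq V$ of size at most $B$, with functions $\beta_A:V\to[0,1]$ and numbers $\rho_A>0$, such that*

1. *$\sum_A\beta_A(v)\le2k$ for every $v$;*
2. *$\sum_{A\ni v}\beta_A(v)\ge1/2$ for every $v$;*
3. *$D(\beta_A)\le\rho_A$ for every $A$, and $\sum_A\rho_A\le2\rho$.*

**Theorem 3.5.** *For every irreducible Markov chain on $n$ records and all integers $B,k\ge1$, there is a layout $\sigma$ with*

$$F\big(\sigma,\,O(k\log n)\big)\le O(\log n\,\log2B)\cdot OPT(k).$$

*The constants are absolute.*

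*Sketch.* Give each set $A$ an exponential clock $E_A$, and assign $v$ to the set $A\ni v$ that minimizes $E_A/\beta_A(v)$. Each cluster lies in a level set of $\beta_A$, so Lemma 3.3 applies. Property 1 bounds the number of resident clusters. Each dyadic level of $\beta_A$ contributes $O(\rho_A\log 2B)$ expected faults. The family may be exponentially large, but on average only $O(\log n)$ levels matter. $\square$

### 3.4 Algorithm RWPACK

Theorem 3.5 starts from a near-optimal schedule, which we do not have. RWPACK instead searches for clusters among the level sets of personalized pagerank.

It differs from RWDISK in three ways. It treats records of very different stationary probability separately. It computes pagerank in the trace on the unassigned records. It also chooses the restart probability $\alpha$ and the threshold $\theta$ afresh in every round.

Give the records names of $b=\lceil\log_2n\rceil$ bits. Let $c$ be a sufficiently small absolute constant and put $\eta=c/b^3$. A pair $(\alpha,\theta)$ of powers of two is *admissible* if

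$$cW^{-3}\le\alpha\le\tfrac12,\qquad \frac{c}{kBb^2}\le\theta\le1.$$

Its *price* is $\alpha\big(1+\frac1{\theta B}\big)$. The two factors measure how often clusters are loaded and how many pages each load takes.

**Table 1: Pseudocode for RWPACK**

**Trial**$(U,\alpha,\theta)$

1. Make each $x\in U$ an anchor independently with probability $\theta/(8b)$.
2. For each $u\in U$, compute the sum $s(u)$ of $PPV(u,x)$ over all anchors $x$. For each bit position, also compute the two partial sums over anchors whose name has a 0, respectively a 1, in that position. Allow additive error $\theta/(24b)$ in each sum.
3. Let $x(u)$ be the name spelled by the larger partial sums. Assign $u$ to $x(u)$ if $s(u)$ minus the $b$ smaller partial sums is at least $5\theta/8$.
4. Call the trial *useful* if it assigns at least $\eta|U|$ records and has at most $\theta|U|/\eta$ anchors.

**RWPACK**$(P,B,k)$

1. Split $V$ into $O(\log W)$ classes, in each of which $\pi$ varies by a factor of at most 3.
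2. For each class, let $U$ be its unassigned records, and repeat the following round until $U$ is empty.
   - Run $\Theta(\eta^{-1}\log W)$ independent trials for every admissible pair.
   - Keep a useful trial of least price, or report failure if there is none.
   - Form one cluster from the records assigned to each anchor, and remove these records from $U$.
3. List the clusters consecutively.

### 3.5 Approximation Guarantee

Let $N_\theta(u)$ be the number of $x\in U$ with $PPV(u,x)\ge\theta$. The first lemma says that whenever some scheme has few page-faults, pagerank must concentrate at a correspondingly low price. We may assume that $n/(kB)$ exceeds a large multiple of $\log n$, since otherwise every layout fits in the enlarged buffer.

**Lemma 3.6.** *For every nonempty subset $U$ of a class, there is an admissible pair of price $O(\log^3n)\cdot OPT(k)/\pi(U)$ such that*

$$\frac1{|U|}\sum_{u\in U}\theta N_\theta(u)=\Omega(1/\log^2n).$$

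**Lemma 3.7.** *A trial assigns $u$ only to an anchor $x$ with $PPV(u,x)\ge\theta/2$. It assigns $u$ with probability at least $\theta N_\theta(u)/(16b)$.*

**Theorem 3.8.** *With high probability, RWPACK runs in time $m\,\mathrm{polylog}\,W$ and returns a layout $\sigma$ with*

$$F\big(\sigma,\,O(k\log^8W)\big)\le O(\log^{11}W)\cdot OPT(k).$$

We have not optimized these exponents.

HIGH DEGREE NODES. A long adjacency list does not fit in a record, and a step of the walk uses only one of its entries. For general graphs we therefore take the arcs as records and the traversed arcs as requests. A layout may scatter the arcs of one node, so we must also pay for locating them.

**Corollary 3.9.** *Let $G$ be a strongly connected weighted directed graph with $m$ arcs, and let $OPT(k)$ and $W$ refer to its chain of traversed arcs. In time $m\,\mathrm{polylog}\,W$, with high probability, one can store $G$ in $O(m)$ records, each with $O(1)$ extra words, so that walks are generated by following stored addresses alone. With an LRU buffer of $k\,\mathrm{polylog}\,W$ pages, they incur at most $\mathrm{polylog}(W)\cdot OPT(k)$ faults per step.*

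## 4 Results on Specific Graphs

We use two explicit examples to compare partitions with replication, and conductance with page-faults.

### 4.1 Partition vs. Replication

**Theorem 4.1.** *Let $h$ be large and $h<B\le2^{h/4}$. There is a chain with $\log n=\Theta(h)$ on which every layout satisfies*

$$F\big(\sigma,\lfloor2^{h/4}\rfloor\big)=\Omega(\log n/\log\log n)\cdot OPT(1).$$

Thus even a polynomially larger buffer cannot remove the logarithmic loss. For polylogarithmic $B$ in this range, the factor in Theorem 3.5 is optimal up to $O((\log\log n)^2)$.

The Markov property is also essential. Suppose the records form many disjoint $B\times B$ matrices, and each query scans a random row or column. With two copies of the data, two reads per query suffice. With one copy, a page holding $s$ entries of a matrix meets at least $2\sqrt s\ge2s/\sqrt B$ of its rows and columns. The average query then touches at least $\sqrt B$ pages.

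### 4.2 Conductance vs. Page-faults

The *cut rate* of a layout is the probability that a step changes page. When each page has at most half the volume, this is the volume-weighted average conductance of the pages. It is the quality measure of [17] for page-sized clusters.

**Theorem 4.2.** *For every sufficiently large eighth power $B$, there is a weighted undirected graph on which:*

1. *the minimum cut rate is at most $2B^{-3/4}$;*
2. *every layout of cut rate at most $B^{-5/8}$ has $F(\sigma,C)\ge B^{-3/4}/2$ for all $C\le B^{1/8}/32$;*
3. *some layout has $F(\sigma,2)=O(1/B)$.*

On this graph every good approximation to the minimum cut rate is a bad layout.

## 5 Conclusion

This paper asked how well any disk representation can serve a random walk. Up to polylogarithmic factors in faults and buffer size, the answer on every graph is a partition with an LRU buffer. Random anchors and personalized pagerank find such a partition in nearly linear time.

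The guarantee compares against schemes that serve one known Markov chain in request order. It does not cover batch methods that reorder requests, or schemes that share work among many walks from the same query node. We do not know whether a constant-factor increase of the buffer suffices, whether the factor $\log 2B$ is needed, or whether one ordering can serve all $B$ and $k$ at once.

## 6 Appendix

**PROOF OF LEMMA 3.1.** Fix the coins and the requests, so that only the contents are random. Let $Z_t$ be the memory after step $t$, let $R_t$ be the sequence of replies in that step, and let $r_t$ be the expected number of replies. Order $V$ arbitrarily and define, using conditional mutual information,

$$c_t(v)=I(\xi_v;Z_t\mid\xi_{<v})/\omega.$$

These quantities depend only on the coins and the first $t$ requests. Since $\xi_{X_t}$ can be recovered from $Z_t$, we have $c_t(X_t)=1$. By the chain rule, $\sum_vc_t(v)=I(\xi;Z_t)/\omega\le kB$.

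The memory $Z_t$ is a function of $(Z_{t-1},R_t)$, so

$$d_t(v)\le I(\xi_v;R_t\mid Z_{t-1},\xi_{<v})/\omega.$$

Whether any read occurs is determined by $Z_{t-1}$. The right side is therefore at most the probability of a read, which is at most $r_t$.

Summing over $v$ gives $\sum_vd_t(v)\le H(R_t\mid Z_{t-1})/\omega$. Whether the $j$th reply exists is determined by $Z_{t-1}$ and the earlier replies. Hence that reply adds at most $B\omega\Pr(\text{at least }j\text{ reads})$ to the entropy, and $\sum_vd_t(v)\le Br_t$.

The constraints (2) are convex, so averaging over the coins gives a schedule with the same expected cost. $\square$

**PROOF OF LEMMA 3.2.** Run the policy for $T$ requests from an empty buffer, and let $l_A$ be the expected number of loads of page $A$. Put

$$\mu_A(t)=\Pr(A\text{ is resident at time }t\mid X_1,\dots,X_t).$$

Then $\sum_A\mu_A(t)\le k$ and $\sum_{A\ni X_t}\mu_A(t)\ge1$. Given $X_1,\dots,X_t$, the expected value of $\mu_A(t+1)-\mu_A(t)$ is at most the conditional probability that $A$ is loaded at time $t+1$.

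For each $\theta\in[1/(2N),1]$, consider a switch that starts off, turns on when $\mu_A\ge\theta$, and turns off when $\mu_A\le\theta/2$. Add up the increments of $\mu_A$ over the steps that begin with the switch off. The expected total is at most $l_A$. Each completed off-period contributes at least $\theta/2$, and an unfinished one contributes at least $-\theta/2$. So the switch turns on at most $2l_A/\theta+1$ times in expectation.

Let $x_A(t)$ be the measure of the set of $\theta$ whose switch is on. Then $\mu_A-1/(2N)\le x_A\le2\mu_A$. It follows that

$$c_t(v)=\min\Big\{1,\ 2\sum_{A\ni v}x_A(t)\Big\},\qquad r_t=2\sum_A\big(x_A(t)-x_A(t-1)\big)^+$$

satisfy (2) with $4k$ in place of $k$. Integrating over $\theta$ gives $\mathbb E\sum_tr_t\le4\ln(2N)\sum_Al_A+2N$. Divide by $T$ and let $T\to\infty$. $\square$

**PROOF OF LEMMA 3.3.** Between two consecutive loads, $g(X_t)$ passes from a value at least $h$ to a value at most $h/2$. Let $N_T$ count these downcrossings up to time $T$.

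Let $H_t=1$ if $g(X_s)\ge h$ for some $s\le t$ and $g$ has stayed above $h/2$ from time $s$ through time $t$. Otherwise let $H_t=0$. Then

$$\sum_{t<T}H_t\big(g(X_t)-g(X_{t+1})\big)\ge\frac h2N_T-\max g.$$

Since $H_t$ is determined by $X_1,\dots,X_t$, the left side has expectation at most $T\sum_v\pi(v)(g-Pg)^+(v)$. This proves the bound with $P$.

The reversed sequence is a stationary walk with matrix $P^*$, and its number of downcrossings differs from $N_T$ by at most one. The same argument therefore proves the bound with $P^*$. $\square$

**PROOF OF LEMMA 3.4.** Take a schedule with $\mathbb E\sum_{t\le T}r_t\le\rho T$. If $z\in[0,1]^V$ has sum at most $B$, then $z$ is a convex combination of indicators of sets of size at most $B$. So there is a random such set that contains each $v$ with probability $z(v)$. Call it a *sample of $z$*.

We maintain a collection of *live* sets, initially empty, and a counter, initially zero. At time $t$, add $r_t$ to the counter.

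- If the counter is below $k$, insert $\mathrm{Poisson}(r_t)$ independent samples of $d_t/r_t$.
- Otherwise discard all live sets, reset the counter to zero, and insert $\mathrm{Poisson}(k)$ independent samples of $c_t/k$.

Both kinds of samples exist by (2). Conditioned on the walk, the number of live sets has mean at most $2k$. The number of live sets containing $v$ is Poisson with mean at least $c_t(v)$. Each reset uses up at least $k$ units of the counter, so the expected total number of insertions is at most $2\rho T$.

Let $\rho_A$ be the expected number of insertions of $A$ divided by $T$, and keep the sets with $\rho_A>0$. Define

$$\beta_A(v)=\frac1T\sum_{t=1}^T\Pr(A\text{ is live at time }t\mid X_t=v).$$

Property 1 follows from the bound on the number of live sets. Property 2 holds because $X_t$ lies in a live set with conditional probability at least $1-1/e$.

The live sets at time $t-1$ are independent of $X_t$ given $X_{t-1}$. Hence, for $t\ge2$,

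$$\Pr(A\text{ live at }t-1\mid X_t=v)=\sum_uP^*(v,u)\Pr(A\text{ live at }t-1\mid X_{t-1}=u).$$

A set that is live at time $t$ was either live at time $t-1$ or inserted at time $t$. Averaging over $t$ gives

$$\beta_A(v)\le(P^*\beta_A)(v)+\frac1T\sum_{t=1}^T\Pr(A\text{ inserted at }t\mid X_t=v).$$

The last term has $\pi$-average at most $\rho_A$, which proves property 3. $\square$

**PROOF OF THEOREM 3.5.** We may assume $k\le n$. There are finitely many layouts, so it suffices to prove the bound with an arbitrary $\rho>OPT(k)$ in place of $OPT(k)$. Apply Lemma 3.4, and put $R=\sum_A\rho_A$ and $\lambda=2\ln(10n)$.

Draw independent exponential variables $E_A$ of mean one. Assign each $v$ to the set $A\ni v$ that minimizes $E_A/\beta_A(v)$. Each resulting cluster has at most $B$ records. Let $h_A$ be the minimum of $\beta_A$ on the cluster of $A$, with $h_A=\infty$ if the cluster is empty.

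Each of the following events fails with probability at most $1/10$.

- **(a)** Every record's minimum ratio is at most $\lambda$. By property 2, this minimum is exponential with rate at least $1/2$, so it exceeds $\lambda$ with probability at most $1/(10n)$.
- **(b)** For every $v$, at most $8\lambda k$ sets satisfy $E_A\le2\lambda\beta_A(v)$. By property 1, this count has mean at most $4\lambda k$. The Chernoff bound gives failure probability at most $e^{-4\lambda k/3}\le1/(10n)$ for each $v$.
- **(c)** Every set satisfies $E_A\ge\rho_A/(10R)$. This follows from a union bound.

*Buffer size.* Manage each nonempty cluster by Lemma 3.3, with $g=\beta_A$ and $h=h_A$. Under (a), $h_A\ge E_A/\lambda$. A cluster that is resident when the walk is at $v$ has $\beta_A(v)>h_A/2$, and hence $E_A\le2\lambda\beta_A(v)$. By (b), at most $8\lambda k$ clusters are ever resident together. They occupy $O(k\log n)$ pages.

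*Fault rate.* By Lemma 3.3 and property 3, the fault rate is $O(\sum_A\rho_A/h_A)$. We claim that

$$\Pr(h_A\le h)\le4h(1+\ln B)\qquad\text{for all }h>0.\tag{3}$$

This is trivial for $h\ge1/4$. For $h<1/4$, consider a record $v\in A$ with $\beta_A(v)\le h$, and let $M_v$ be its minimum ratio over the sets other than $A$. By property 2, $M_v$ is exponential with rate at least $1/4$. If $v$ is assigned to $A$, then $E_A\le hM_v$. The variables $M_v$ are jointly independent of $E_A$, so

$$\Pr(h_A\le h)\le h\,\mathbb E\max_vM_v\le h\int_0^\infty\min\{1,Be^{-s/4}\}\,ds=4h(1+\ln B).$$

This proves (3).

Put $a_A=\rho_A/(10\lambda R)$ and $b_A=\max_v\beta_A(v)$. Under (a) and (c), every finite $h_A$ lies in $[a_A,b_A]$. This range is covered by at most $1+\log_2(1+b_A/a_A)$ intervals of the form $[h/2,h]$. By (3), each interval contributes at most $8(1+\ln B)$ to the expectation of $1/h_A$. Therefore

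$$\mathbb E\sum_A\frac{\rho_A}{h_A}\mathbf 1[h_A\ge a_A]\le8(1+\ln B)\sum_A\rho_A\Big(1+\log_2\Big(1+\frac{b_A}{a_A}\Big)\Big).\tag{4}$$

Property 1 gives $\sum_Ab_A\le2kn$. By Jensen's inequality with weights $\rho_A/R$,

$$\sum_A\rho_A\log_2\Big(1+\frac{b_A}{a_A}\Big)\le R\log_2\Big(1+10\lambda\sum_Ab_A\Big)=O(R\log n).$$

So (4) is $O(\rho\log n\log2B)$. With probability at least $1/2-3/10$, events (a), (b) and (c) hold and the random sum in (4) is at most twice this bound. Fix such an outcome and apply (ST). $\square$

**PROOF OF LEMMA 3.6.** We first bound $OPT(k)$ from below. Any $2nW$ consecutive requests include every record with probability at least $1/2$. Since $n>kB$, this forces $\sum r_t\ge1/B$ over those steps. Also $r_1\ge1$. Hence $OPT(k)=\Omega(1/(nWB))$.

Take the layout of Theorem 3.5. A policy that serves the whole walk also serves its trace on $U$. By (ST), LRU run on the trace alone, with some $K=O(k\log n)$ pages, has fault probability at most

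$$\varphi=C\log^2n\cdot OPT(k)/\pi(U)$$

per trace step, where $C$ is an absolute constant. By the assumption preceding the lemma, $KB<n$.

If $\varphi\ge1/4$, take $\alpha=\theta=1/2$. The price is $O(\varphi)$, and $N_\theta(u)\ge1$ because $PPV(u,u)\ge\alpha$. From now on suppose $\varphi<1/4$.

*Choosing $\alpha$.* Let $(Y_j)_{j\in\mathbb Z}$ be the stationary trace. The *age* of a resident page is the number of trace steps since it was last loaded, possibly infinite. The buffer and the ages are functions of the past. The expected number of resident pages of age less than $a$ is at most $a\varphi$.

Let $\ell_0$ be the power of two in $(1/(4\varphi),1/(2\varphi)]$. Put $\ell_i=2^i\ell_0$, $J=\lceil\log_2K\rceil$ and $p=1/(2J+2)$. The page of $Y_0$ has age at least $\ell_0$ with probability at least $1/2$. Divide these ages into the ranges $[\ell_i,2\ell_i)$ for $i<J$, and $[\ell_J,\infty)$. Some range $i$ has probability at least $p$. Set $\alpha=1/\ell_i$.

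Let $S_j$ be the set of records on the pages resident at time $j$ with age less than $2\ell_i$. If $i=J$, include all resident pages. In both cases $\mathbb E|S_j|\le2^iB$.

*Choosing $\theta$.* Let $L$ be independent of the trace, with $\Pr(L=j)=\alpha(1-\alpha)^j$ for $j\ge0$. Then $\Pr(L\le\ell_i)\ge1/2$. If the page of $Y_0$ has age in range $i$ and $L\le\ell_i$, then $Y_0\in S_{-L}$. By stationarity and the Markov property,

$$\frac p2\le\Pr(Y_L\in S_0)=\mathbb E\sum_{x\in S_0\cap U}PPV(Y_0,x).$$

Let $\theta_0$ be the power of two in $\big(p/(2^{i+3}B),\,p/(2^{i+2}B)\big]$. Entries below $\theta_0$ contribute at most $\theta_0\,\mathbb E|S_0|\le p/4$. Grouping the remaining entries by powers of two gives

$$\sum_{\theta_0\le\theta\le1}2\,\mathbb E\big[\theta N_\theta(Y_0)\big]\ge p/4.$$

There are $O(\log n)$ terms, so some $\theta$ has $\mathbb E[\theta N_\theta(Y_0)]=\Omega(1/\log^2n)$. The law of $Y_0$ is within a factor 3 of uniform on $U$, which gives the stated average.

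*Price and admissibility.* The price is at most

$$\frac{4\varphi}{2^i}\Big(1+\frac{2^{i+3}}p\Big)=O(\varphi\log n).$$

Moreover $1/\theta\le2^{J+3}B/p=O(kB\log^2n)$. Finally, $1/2\ge\alpha\ge\varphi/K=\Omega(1/(nWBK))=\Omega(W^{-3})$. $\square$

**PROOF OF LEMMA 3.7.** Every anchor other than $x(u)$ differs from it in some bit, so it appears in at least one of the subtracted partial sums. With exact sums, the difference tested in step 3 is therefore at most $PPV(u,x(u))$ if $x(u)$ is an anchor, and at most zero otherwise. The numerical error in this difference is at most $\theta/8$. This proves the first claim.

Now fix $x$ with $PPV(u,x)\ge\theta$. Consider the event that $x$ is an anchor and the other anchors have total value less than $\theta/(4b)$. By (1), their expected total is at most $\theta/(8b)$. Markov's inequality and independence show that the event has probability at least $\theta/(16b)$.

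On this event the larger sums spell $x$, and the exact difference is at least $3\theta/4$, so $u$ is assigned. The events for different $x$ are disjoint, which proves the second claim. $\square$

**PROOF OF THEOREM 3.8.** *Progress.* Fix a round and take the pair from Lemma 3.6. For small enough $c$, Lemma 3.7 shows that a trial with this pair assigns an expected fraction at least $2\eta$ of $U$. It thus assigns a fraction at least $\eta$ with probability at least $\eta$. By Markov's inequality, it has too many anchors with probability at most $\eta/(8b)$. So it is useful with probability at least $\eta/2$.

With high probability, then, every round finds a useful trial of price $O(\log^3n)\,OPT(k)/\pi(U)$. Each class needs $O(\eta^{-1}\log n)$ rounds, so there are $O(\log^5W)$ rounds in all.

*Fault rate.* Consider the trial kept in one round. By Lemma 3.7, the cluster of anchor $x$ lies in $\{u:PPV(u,x)\ge\theta/2\}$. By (1), and because $\pi$ varies by a factor of at most 3 on $U$, it has at most $6/\theta$ records. It therefore meets at most $6(1+1/(\theta B))$ pages.

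Apply Lemma 3.3 to the trace on $U$, with $g=PPV(\cdot,x)$ and $h=\theta/2$. By (1), $(g-P_Ug)^+\le\alpha e_x$, so the drift is at most $\alpha\pi(x)/\pi(U)$. The cluster is thus loaded at rate at most $4\alpha\pi(x)/\theta$ per step of the original walk.

There are at most $\theta|U|/\eta$ anchors, and each has $\pi(x)\le3\pi(U)/|U|$. The fault rate contributed by the round is at most

$$\frac{72}{\eta}\,\pi(U)\,\alpha\Big(1+\frac1{\theta B}\Big)=O(\log^6n)\cdot OPT(k).$$

*Buffer size.* Let $u$ be the most recent request in $U$. The resident clusters of this round have anchors with $PPV(u,x)>\theta/4$. By (1), at most $4/\theta$ records $x$ satisfy this, and each was sampled with probability $\theta/(8b)$. With high probability, simultaneously for all trials and all $u$, only $O(\log W)$ of them are anchors. By admissibility, each cluster meets $O(k\log^2n)$ pages.

Summing over the rounds gives a policy with $O(k\log^8W)$ pages and fault rate $O(\log^{11}W)\,OPT(k)$. Now apply (ST).

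*Running time.* Let $z$ be the indicator of a set of anchors, and let $I_U$ be the diagonal projection onto $U$. The sums $\sum_xPPV(u,x)z(x)$ are the entries on $U$ of the solution to

$$y=\alpha z+(I-\alpha I_U)Py.$$

The corresponding killed walk has expected lifetime $O(W/\alpha)=\mathrm{poly}(W)$, so the solver of section 2 applies. The matrix $P_U$ is never formed. The same solver approximates $\pi$, through the expected numbers of visits during an excursion from a fixed record. In total there are $\mathrm{polylog}\,W$ solves. $\square$

**PROOF OF COROLLARY 3.9.** Build a balanced binary tree over the outgoing arcs of each node, with depth at most $h=O(\log m)$. Define an *indexed chain* on the arcs and the internal tree nodes. From arc $(u,v)$ it moves to the root of the tree of $v$, and it descends with the probabilities that select each arc correctly. This chain has fewer than $2m$ states and hitting times $O(hW)$. Each state has at most two successors, whose addresses and probabilities we store in its record.

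Take the layout of Theorem 3.5 for the arcs, with a buffer of $K=O(k\log m)$ pages. It gives an online scheme for the indexed chain that holds the resident arcs together with all their tree ancestors. This takes $O(hK)$ pages, and each original fault costs at most $h+1$ reads.

If the indexed chain requests an internal node that is not held, serve it with one extra read. No arc below that node is resident, so an original fault is certain to follow. There are therefore at most $h$ extra reads per original fault.

The scheme makes $O(\log^3m)\,OPT(k)$ reads per step of the walk on $G$. Lemma 3.1 and Theorem 3.8, applied to the indexed chain, finish the proof. $\square$

**PROOF OF THEOREM 4.1.** Take a complete binary tree of depth $h$, and replace each node by a directed path of $s=\lfloor B/(h+1)\rfloor$ records. A *trip* starts at a uniformly random leaf and passes through all records on the way to the root, after which a new trip starts. This is an irreducible chain with $\log n=\Theta(h)$. A trip has at most $B$ records and is determined by its first request, so an online scheme with one page makes one read per trip.

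Now fix a layout and condition on the buffer at the start of a trip. The trip contains at least $sh/2$ records of depth at least $h/2$. Any given record of such depth is on the trip with probability at most $2^{-h/2}$, and the buffer holds at most $2^{h/2}$ records. So in expectation at least $sh/2-1$ records of the trip lie on pages that are initially absent.

Reveal the trip from the root downwards, and put $j=\lceil\log_2(h+1)\rceil$. Suppose an absent page is first met at depth $i$. At most $js$ of its records lie on the trip at depths $i,\dots,i+j-1$. Each deeper record is on the trip with conditional probability at most $2^{-j}$. The page therefore supplies at most $js+B2^{-j}\le(j+2)s$ records in conditional expectation.

It follows that the expected number of absent pages met is at least

$$\frac{sh/2-1}{(j+2)s}=\Omega(h/\log h).$$

Each of them causes a fault. $\square$

**PROOF OF THEOREM 4.2.** Let $q=\sqrt B$ and $\epsilon=B^{-3/4}$, and let $N\ge2B$ be a multiple of $B$. The records are the pairs (column, row) in $\mathbb Z_N\times\{1,\dots,q\}$. With probability $\epsilon$ a step resamples the row uniformly. Otherwise it moves to one of the two adjacent columns with equal probability. The transition matrix is symmetric, so this is a walk on a weighted undirected graph with uniform $\pi$.

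1. Pages made of $B$ consecutive records of one row have cut rate at most $\epsilon+1/B\le2\epsilon$.

2. Consider a layout of cut rate at most $B^{-5/8}$. A *run* is a maximal stretch of consecutive records of one row that lie on one page. The number of runs equals the number of cut horizontal edges, which is at most $2nB^{-5/8}$. Call a run *long* if it has at least $B^{5/8}/8$ records. At most $n/4$ records lie outside long runs.

   A page contains at most $8B^{3/8}$ long runs, so the long runs in the buffer meet at most $q/4$ rows. After a resampling step the new record is uniform, and its row is independent of the buffer. With probability at least $1/2$, it lies in a long run and in none of those rows, and so causes a fault. The fault rate is at least $\epsilon/2$.

3. Let each page consist of $q$ consecutive whole columns. After a fault, the two resident pages are adjacent and the walk is next to their common boundary. The next fault requires moving at least $q$ columns, which takes $\Omega(q^2)$ steps in expectation. Hence $F(\sigma,2)=O(1/B)$. $\square$
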